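# HOW OFTEN THE BIC ESTIMATE OF AN INTERACTION PARTITION CAN REVERSE ITSELF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernández, García, González-López and Lanfredi Viola use the Bayesian Information Criterion (BIC) to split the $k$ coordinates of a Markov process into conditionally independent groups, and show that the estimate is eventually correct. We determine how indirect this convergence can be. A *reversal* is the replacement, as the sample grows, of one answer having probability at least $0.99$ by another such answer. Let each coordinate take a fixed number $b$ of values, let the state space have a single known part, and let every symbol have at least half the uniform probability. Beyond a sample size polynomial in $b^k$, the worst-case number of reversals is
$$\exp\Big(\pi\sqrt{\tfrac{2(b-1)}{3b}\,k}+O(\ln k)\Big).$$
If all sample sizes are counted, it is $\exp(\Theta(k))$, because of a second-order bias in the likelihood. The smallest worst-case number attainable by a consistent estimator is exactly $k-1$. The first lower bound extends to Markov chains of any order, with any partition of the state space.

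*2020 Mathematics Subject Classification.* 62M05; 62H17; 05A17.

*Key words and phrases.* Structure of interaction; Bayesian Information Criterion; Retractions; Integer partitions.

## 1. Introduction

In a partition Markov model the state space is divided into parts, each with its own transition law. The *structure of interaction* of a part is the finest division of the coordinates into groups that are mutually independent under that law. Fernández, García, González-López and Lanfredi Viola [5] estimate it by maximizing the BIC over all partitions of the coordinates. Their Theorems 3.4 and 3.6 state that the estimate is correct eventually almost surely. One would like to add that it improves along the way: more data should reveal weaker dependences and so merge the groups already found. At most $k-1$ systematic changes would then occur. We show that this fails, and determine the size of the failure.

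The closest earlier work is that of Kelly and Mayo-Wilson [9], who compare consistent methods by the number of times they can be made to retract a highly probable conclusion; see also [14] and [6]. Their Proposition 2 forces $k-1$ reversals on every consistent estimator in our problem. We know of no larger published lower bound for the estimator of [5]. If the BIC penalty is replaced by one linear in the number of groups, the optimal partitions along the path of penalty weights can be taken nested. They form the principal sequence of partitions [12], [4], which has at most $k$ terms. Exponentially long paths are known for other procedures, such as the Lasso [10], for a fixed data set and a varying tuning parameter. Here the sample is random and grows, and there is no tuning parameter.

Our results come from the particular penalty of [5], which charges $b^{|C|}-1$ parameters to a group $C$. For a single part with a law bounded below, we find two regimes. In large samples each reversal increases the number of parameters. The possible numbers of parameters are counted, through their expansions in base $b$, by restricted integer partitions. We construct a law under which the BIC attains this count up to a factor polynomial in $k$. For binary coordinates the count is $e^{\pi\sqrt{k/3}}k^{O(1)}$. In samples of size at most $b^k$, the number of parameters is no longer an obstacle: the BIC can pass through exponentially many partitions of the same dimension. In both constructions one fixed pair of coordinates is declared dependent and independent in alternation.

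Section 2 gives the definitions and a small example. Section 3 proves the upper bound and the two lower bounds, and gives an estimator with the fewest possible reversals. Section 4 treats Markov chains whose parts must also be estimated. Section 5 concludes, and three auxiliary results are proved in the Appendix.

## 2. Preliminaries

Let $B=\mathbb Z/b\mathbb Z$, with $b\ge2$ fixed, and let $A=B^k$. For a law $Q$ on $A$, write $Q_C$ for its marginal on $C\subseteq\{1,\dots,k\}$. Entropy is denoted by $H$ and relative entropy by $\mathrm{KL}$. For a partition $D$ of the coordinates into blocks, put
$$H_D(Q)=\sum_{C\in D}H(Q_C),\qquad d(D)=\sum_{C\in D}(b^{|C|}-1).$$
Merging two blocks strictly increases $d$. The structure of interaction $\mathcal D(P)$ of a law $P$ is the finest partition over which $P$ factorizes. A set $U$ is independent of its complement exactly when it is a union of blocks of $\mathcal D(P)$.

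Suppose a part $L$ of the state space is visited $N_n(L)$ times in a sample of size $n$, and let $\hat P$ be the empirical law of the symbols following these visits. By equations (3.2) and (3.4) of [5], the BIC estimate for this part minimizes
$$H_D(\hat P)+\frac{\ln n}{2N_n(L)}\,d(D). \tag{2.1}$$
Until Section 4 we take the simplest case, that of a single known part. The observations are then $n$ independent symbols with law $P$, and $N_n(L)=n$. We write $\hat P_n$ for their empirical law and $\hat D_n$ for a minimizer of (2.1), with ties broken arbitrarily.

**Definition 2.1.** A partition is the *confident answer* of an estimator at size $n$, under $P$, if it is returned with probability at least $0.99$. The estimator makes at least $m-1$ *reversals from $n_0$ on* if it has confident answers $D_1,\dots,D_m$ at some sizes $n_0\le n_1<\dots<n_m$, with $D_j\ne D_{j+1}$ for all $j$. Let
$$\mathcal P_k=\{P:\ P(a)\ge 1/(2|A|)\text{ for all }a\in A\}.$$
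We denote by $\mathrm{Rev}_k(n_0)$ the supremum, over $P\in\mathcal P_k$, of the number of reversals of $\hat D_n$ from $n_0$ on.

For a nonempty set $e$ of coordinates, let $\chi_e(a)$ be $\cos(2\pi\sum_{i\in e}a_i/b)$, rescaled to have mean square $2$ under the uniform law. Its average over any one coordinate of $e$ is zero, so these functions are orthogonal. Given weights $w_e\ge0$, define for small $\theta>0$
$$P_\theta=\frac1{|A|}\Big(1+\theta\sum_e\sqrt{w_e}\,\chi_e\Big),\qquad w(D)=\sum_{C\in D}\sum_{e\subseteq C}w_e,\qquad \Phi_\gamma(D)=w(D)-\gamma\,d(D). \tag{2.2}$$
Lemma 3.2 will show that, for small $\theta$, the BIC follows the maximizer of $\Phi_\gamma$ with $\gamma=\ln n/(2n\theta^2)$.

**Example 2.2.** Take four binary coordinates, as in the financial application of [5]. Let $w_{\{1,2\}}=6$, $w_{\{3,4\}}=3$ and $w_{\{2,3,4\}}=10$, with all other weights zero. Table 1 shows four reversals. Coordinates 1 and 2 are joined, separated and joined again.

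Table 1. Maximizers of $\Phi_\gamma$, in order of increasing sample size.

| $\gamma$ | Maximizer $D$ | $d(D)$ | $w(D)$ |
|---|---|---|---|
| $(6,\infty)$ | $\{1\}\{2\}\{3\}\{4\}$ | 4 | 0 |
| $(3,6)$ | $\{1,2\}\{3\}\{4\}$ | 5 | 6 |
| $(2,3)$ | $\{1,2\}\{3,4\}$ | 6 | 9 |
| $(6/7,2)$ | $\{1\}\{2,3,4\}$ | 8 | 13 |
| $(0,6/7)$ | $\{1,2,3,4\}$ | 15 | 19 |

We quote two results. Let $p_b(s)$ count the partitions of the integer $s$ in which each term occurs fewer than $b$ times. Hagis [7] proved that, for a constant $C_b>0$,
$$p_b(s)\sim C_b\,s^{-3/4}e^{\kappa\sqrt s},\qquad \kappa=\pi\sqrt{\frac{2(b-1)}{3b}}. \tag{2.3}$$
For $n$ independent observations on an alphabet of $N$ letters, Agrawal [1, Theorem I.3] gives $\mathbb E\,e^{n\mathrm{KL}(\hat P_n\|P)/2}\le2^{N-1}$. Hence
$$\mathrm{Prob}\big(n\,\mathrm{KL}(\hat P_n\|P)\ge x\big)\le2^Ne^{-x/2}. \tag{2.4}$$

## 3. Estimation

### 3.1. An Upper Bound on the Number of Reversals

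In large samples, a confident answer must minimize a deterministic criterion in which $\ln n$ is replaced by $\ln n-1$. The proof uses the fourth moment method; see [3]. Let $V_k\le|A|$ be the number of distinct values of $d(D)$.

**Theorem 3.1.** *There is an absolute constant $c_0\ge8$ with the following property. Suppose $\min_aP(a)\ge\rho>0$ and $n\ge c_0\rho^{-16}$. Then a confident answer of the BIC at size $n$ is the unique minimizer of*
$$H_D(P)+\frac{\ln n-1}{2n}\,d(D). \tag{3.1}$$
*Consequently, the BIC makes fewer than $V_k$ reversals from $c_0\rho^{-16}$ on.*

*Proof.* All implied constants in this proof are absolute. Note that $k\le|A|\le1/\rho$, and put $\varepsilon=\rho^{-8}n^{-1/2}$. For partitions $D\neq D'$, let $f=H_{D'}-H_D$ and
$$Y=nf(\hat P_n)-nf(P)-\tfrac12\big(d(D)-d(D')\big).$$
We first show that $\mathrm{Prob}(Y<0)>0.01$.

*Expansion.* Put $Z=\sqrt n(\hat P_n-P)$ and $\xi=(Z(a)/\sqrt{P(a)})_{a\in A}$. The vector $\xi$ lies in the hyperplane orthogonal to $\sqrt P$. It is $n^{-1/2}$ times a sum of $n$ independent centered vectors, each of norm at most $\rho^{-1/2}$ and with identity covariance on that hyperplane.

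Let $S_C=\sum_yZ_C(y)^2/P_C(y)$. Then $\mathbb ES_C=b^{|C|}-1$, and $S_C\le|\xi|^2$ by Cauchy–Schwarz. Since $(1+x)\ln(1+x)=x+x^2/2+O(|x|^3)$ uniformly for $x\ge-1$,
$$nH(\hat P_{n,C})=nH(P_C)-\sqrt n\sum_yZ_C(y)\ln P_C(y)-\tfrac12S_C+O\big(|\xi|^3/\sqrt{n\rho}\big).$$
The quadratic part of $nf(\hat P_n)$ is therefore $\frac12\sum_{C\in D}S_C-\frac12\sum_{C\in D'}S_C$, with mean $(d(D)-d(D'))/2$. In an orthonormal basis of the hyperplane that diagonalizes it,
$$Y=Y_0+Y_1,\qquad Y_0=\sum_i\big(\alpha_i(\xi_i^2-1)+\beta_i\xi_i\big),\qquad Y_1=O\big(k|\xi|^3/\sqrt{n\rho}\big).$$
Set $\sigma^2=\sum_i(2\alpha_i^2+\beta_i^2)$.

*Nondegeneracy.* One of the two partitions has a block $C$ contained in no block of the other. Evaluate the quadratic part at $Z=\chi_C$. The marginals of this vector on all other blocks of both partitions vanish. The absolute value of the quadratic part is thus
$$\tfrac12S_C\ge\tfrac12\sum_aZ(a)^2\ge\tfrac\rho2|\xi|^2 .$$
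Hence $\sigma\ge\max_i|\alpha_i|\ge\rho/2$. Hoeffding's inequality, applied to each coordinate, gives $\mathbb E|\xi|^{12}=O((|A|/\rho)^6)$. It follows that $\|Y_1\|_4=O(\varepsilon\sigma)$.

*Moments.* If $\xi$ were standard Gaussian, the summands of $Y_0$ would be independent, with variances $2\alpha_i^2+\beta_i^2$ and fourth cumulants
$$48\alpha_i^4+48\alpha_i^2\beta_i^2\le12(2\alpha_i^2+\beta_i^2)^2.$$
Then $Y_0$ would have second moment $\sigma^2$ and fourth moment at most $15\sigma^4$.

For the actual $\xi$, a joint cumulant of order $r$, with $3\le r\le8$, is $O(\rho^{-r/2}n^{1-r/2})$. Each mixed moment of degree at most 8 therefore differs from its Gaussian value by $O(\rho^{-4}n^{-1/2})$. There are at most $2|A|$ coefficients $\alpha_i,\beta_i$, each bounded by $\sigma$ in absolute value. Expanding $Y_0^2$ and $Y_0^4$, and then adding $Y_1$, we obtain
$$|\mathbb EY|=O(\varepsilon\sigma),\qquad \mathbb EY^2=(1+O(\varepsilon))\sigma^2,\qquad \mathbb EY^4\le(15+O(\varepsilon))\sigma^4 .$$
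Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}$. The negative part of $Y$ has mean $(\mathbb E|Y|-\mathbb EY)/2$. By Cauchy–Schwarz,
$$\mathrm{Prob}(Y<0)\ge\frac{(\mathbb E|Y|-\mathbb EY)^2}{4\,\mathbb EY^2}\ge\frac{1-O(\varepsilon)}{60}>0.01$$
if $c_0$ is large enough.

*Conclusion.* Suppose (3.1) is no larger at $D'$ than at $D$. Then
$$nf(\hat P_n)+\tfrac12\big(d(D')-d(D)\big)\ln n\le Y.$$
So $D'$ strictly beats $D$ with probability greater than $0.01$, and $D$ is not a confident answer. This proves the first assertion.

The weight $(\ln n-1)/(2n)$ decreases for $n\ge8$. If $D\ne D'$ are the unique minimizers for weights $\lambda>\lambda'$, adding the two optimality inequalities gives $(\lambda-\lambda')(d(D')-d(D))>0$. Every reversal thus increases $d$. $\square$

### 3.2. A Matching Lower Bound in Large Samples

From here on, implied constants may depend on $b$.

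**Lemma 3.2.** *Fix $k$, the weights in (2.2) and $\gamma>0$, and suppose $D^*$ is the unique maximizer of $\Phi_\gamma$. As $\theta\to0$, let $Q$ be a random law and $\lambda$ a random number with $Q=P_\theta+o_P(\theta)$ and $\lambda=(\gamma+o_P(1))\theta^2$. Then, with probability tending to one, $D^*$ is the unique minimizer of $H_D(Q)+\lambda d(D)$.*

*Proof.* The density of $Q_C$ with respect to the uniform law is $1+\theta\sum_{e\subseteq C}\sqrt{w_e}\chi_e+o_P(\theta)$. Taylor's formula and orthogonality give
$$H(Q_C)=|C|\ln b-\theta^2\sum_{e\subseteq C}w_e+o_P(\theta^2).$$
Hence $H_D(Q)+\lambda d(D)=k\ln b-\theta^2\Phi_\gamma(D)+o_P(\theta^2)$ for each of the finitely many $D$. $\square$

We want to realize almost all dimensions in succession. The difficulty is that two small overlapping sets of positive weight can be collected cheaply in one block. To prevent this, each intended partition gets one large block, its *key*. Different keys are too expensive to combine, and the choice of a key forces all the other blocks.

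**Theorem 3.3.** *For all large $k$ there are $m\ge\exp(\kappa\sqrt k-O(\ln k))$ distinct partitions $D_1,\dots,D_m$, with coordinates 1 and 2 in the same block of $D_j$ exactly when $j$ is odd, such that the following holds. For every $\delta>0$ and every integer $\nu\ge\nu_0(k,b,\delta)$, there are $P\in\mathcal P_k$ and $\nu\le n_1<\dots<n_m\le2\nu$ with*
$$\mathrm{Prob}(\hat D_{n_j}=D_j\text{ for all }j)\ge1-\delta .$$

*Proof. The integer partitions.* Put
$$t=\lceil3\sqrt k\ln k\rceil,\qquad r=\lceil\sqrt{2bk}\rceil,\qquad s=k-8t-3-r.$$
Among the partitions counted by $p_b(s)$, those with a term larger than $t$ number at most
$$\sum_{t<c\le s}p_b(s-c)=O\big(ke^{\kappa\sqrt s-\kappa t/(2\sqrt k)}\big)=o(p_b(s)),$$
by (2.3) and $\kappa>1.8$. Among the others, keep those having the most common number $\ell$ of terms. Their number $m$ satisfies $p_b(s)/(2k)\le m\le p_b(s)$. Thus $\ln m=\kappa\sqrt k+O(\ln k)$, and in particular $m\le e^{t/2}$. The $i$th smallest term is at least $i/(b-1)$, so $s\ge\ell^2/(2b)$ and $\ell\le r$.

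Associate with each kept partition the sum of $b^c-1$ over its terms $c$. These sums are distinct, because $\ell$ is fixed and expansions in base $b$ are unique. Number them so that
$$0<x_1<\dots<x_m<x_*:=kb^t .$$

*The partitions of the coordinates.* On the first $8t+3$ coordinates take the sets $E_1,\dots,E_m$ of Proposition 6.2. Arrange the other $s+r$ coordinates on a line. For each $j$, lay out from left to right $\ell$ intervals whose lengths are the terms of the $j$th integer partition, skipping one coordinate after each interval.

Let the key $K_j$ consist of $E_j$ and the $r$ line coordinates outside these intervals. Every key has size $R=4t+2+r$. Let $D_j$ consist of $K_j$, the $\ell$ intervals and $4t+1$ singletons. Then
$$d(D_j)=b^R-1+(4t+1)(b-1)+x_j\le b^R-1+2x_* .$$

*The weights.* Give each pair of neighbors on the line the weight $u=b^{2t}$. Give $K_j$ the weight $kb^R+\varphi(x_j)$, where $\varphi(x)=2x-x^2/(2x_*)$. All other weights are zero. As $k\to\infty$,
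$$x_*=o(u),\qquad ku=o(b^R),\qquad km=o(b^t). \tag{3.2}$$

We claim that for $\gamma\in[1,2]$ every maximizer of $\Phi_\gamma$ is one of the $D_j$. Note that $\Phi_\gamma(D_j)\ge kb^R-2(b^R+2x_*)>ku$. For an arbitrary $D$ there are four cases.

(i) No block contains a key. Then $\Phi_\gamma(D)\le ku$.

(ii) At least two keys are contained in blocks. All keys contain coordinate 1, so these keys lie in one block, of size at least $R+t$. By (3.2),
$$\Phi_\gamma(D)\le ku+m(kb^R+2x_*)-(b^{R+t}-1)<0.$$

(iii) Exactly one key $K_j$ is contained in a block, and the containment is strict. Then $w(D)-w(D_j)\le ku$, whereas $d(D)-d(D_j)\ge b^R-2x_*>ku$. So $D_j$ beats $D$.

(iv) Some $K_j$ is a block. The neighboring pairs separated by $D_j$ are exactly the $2\ell-1$ pairs with one element in $K_j$, and $D$ separates these too. If $D$ separates another pair, it loses at least $u$ in weight and saves at most $4x_*$ in penalty, so $D_j$ beats $D$. Otherwise $D$ is obtained from $D_j$ by merging blocks, with no gain in weight. Then either $D=D_j$ or $D_j$ beats $D$.

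This proves the claim. Since $\ell$ does not depend on $j$,
$$\Phi_\gamma(D_j)=\varphi(x_j)-\gamma x_j+\text{a term independent of }j .$$
By strict concavity of $\varphi$, the partition $D_j$ is the unique maximizer at $\gamma_j=\varphi'(x_j)=2-x_j/x_*$. Also $2>\gamma_1>\dots>\gamma_m>1$.

*The law.* Keep $k$ fixed. Take $P=P_\theta$ with $\theta^2=\ln\nu/(4\nu)$, and $n_j=\lfloor2\nu/\gamma_j\rfloor$. For large $\nu$ these sizes are distinct and $P\in\mathcal P_k$. As $\nu\to\infty$,
$$\hat P_{n_j}-P_\theta=O_P(\nu^{-1/2})=o_P(\theta),\qquad \frac{\ln n_j}{2n_j}\sim\gamma_j\theta^2 .$$
Lemma 3.2, applied for each of the $m$ values of $j$, completes the proof. $\square$

**Remark 3.4.** Retuning the penalty does not remove these reversals. Replace $\frac12\ln n$ by any positive sequence with $a_n\to\infty$, $a_n/n\to0$ and $a_{n+1}/a_n\to1$. Let $n_j$ be the first $n$ with $a_n/n\le\gamma_j\theta^2$. As $\theta\to0$ we have $a_{n_j}/n_j\sim\gamma_j\theta^2$ and $n_j\theta^2\to\infty$. Lemma 3.2 then gives the same sequence $D_1,\dots,D_m$.

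### 3.3. Exponentially Many Reversals in Smaller Samples

The restriction on $n$ in Theorem 3.1 cannot be dropped. The partitions in the next theorem all have the same penalty. We make their entropies so close that the choice among them is governed by the second term in the bias of the empirical entropy, which changes with $n$.

**Theorem 3.5.** *Let $k$ be large and $m=b^{\lfloor k/(200b)\rfloor}$. There are a law $P\in\mathcal P_k$, distinct partitions $D_1,\dots,D_m$ with a common value of $d$, and sizes $|A|\ge n_1>\dots>n_m$ such that*
$$\mathrm{Prob}(\hat D_{n_j}=D_j\text{ for all }j)\ge1-1/m .$$
*Coordinates 1 and 2 are in the same block of $D_j$ exactly when $j$ is odd.*

*Proof. The law.* Put $h=\lfloor k/(200b)\rfloor$ and $t=21bh$, so that $m=b^h\le e^{t/2}$. On the first $8t+3$ coordinates take the sets $E_j$ of Proposition 6.2. Call the next $15h$ coordinates the *address*; it takes $m^{15}$ values. Let $K_j$ be the union of $E_j$ and the address coordinates, and let $D_j$ consist of $K_j$ and singletons. The number $N=b^{|K_j|}$ does not depend on $j$, and satisfies $N\ge m^{100}$ and $Nm^5\le|A|$.

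For each $j$, a fraction $x_j$ of the address values will get the label $(j,\frac12)$, and a fraction $y_j$ the label $(j,\frac14)$. No value gets two labels. Define $\psi$ on $B$ by $\psi(0)=1$, $\psi(1)=-1$ and $\psi=0$ elsewhere. Put
$$f_j(a)=\epsilon\,\psi\Big(\sum_{i\in K_j}a_i\Big)\quad\text{if the address of $a$ has label }(j,\epsilon),$$
and $f_j(a)=0$ otherwise. The function $f_j$ depends only on the coordinates in $K_j$, and averages to zero over any one coordinate of $E_j$. The $f_j$ have disjoint supports. Therefore
$$P=\frac1{|A|}\Big(1+\sum_jf_j\Big)\in\mathcal P_k .$$

To choose the fractions, define
$$g(\epsilon)=\frac{(1+\epsilon)\ln(1+\epsilon)+(1-\epsilon)\ln(1-\epsilon)}b,\qquad q(\epsilon)=\frac{2\epsilon^2}{b(1-\epsilon^2)} .$$
These are the averages over $B$ of $(1+\epsilon\psi)\ln(1+\epsilon\psi)$ and of $(1+\epsilon\psi)^{-1}-1$. Put $\beta=q(\frac14)/g(\frac14)$ and $c_*=q(\frac12)-\beta g(\frac12)$. Since $\beta<2.2$ and $q(\frac12)/g(\frac12)>2.5$, we have $c_*>0$.

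Let $x_j=jm^{-3}$ and $\phi(x)=x+m^2x^2/2$. Choose $y_j$, a multiple of $m^{-15}$, so that
$$G_j:=x_jg(\tfrac12)+y_jg(\tfrac14)=\frac{2g(\frac12)}{m^2}-\frac{c_*\phi(x_j)}{12m^{10}}+O(m^{-15}). \tag{3.3}$$
Then $y_j$ is positive and of order $m^{-2}$. Thus $\sum_j(x_j+y_j)=O(1/m)$, and the labels can be assigned. Finally, set
$$n_j=\big\lfloor Nm^5/\sqrt{1+j/m}\,\big\rfloor .$$

*The marginals.* Let $G(C)=|C|\ln b-H(P_C)$, which is nondecreasing in $C$. If $C$ contains none of the sets $E_i$, then $P_C$ is uniform. If it contains exactly one, say $E_i$, then $G(C)=G(C\cap K_i)$. Moreover $G(K_i)=G_i$.

Let $v$ be an address coordinate, and let $\bar f_i$ be the average of $f_i$ over $v$. Where $f_i>0$, changing coordinate $v$ makes $f_i\le0$. So $f_i-\bar f_i\ge1/8$ on a set of uniform measure $(x_i+y_i)/b$. The difference $G(K_i)-G(K_i\setminus\{v\})$ is the relative entropy between the laws with densities $1+f_i$ and $1+\bar f_i$. By Pinsker's inequality, for some $c>0$ depending only on $b$,
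$$G(K_i\setminus\{v\})\le G_i-cm^{-4}. \tag{3.4}$$

*Concentration.* Fix $j$ and write $n=n_j$. Note that $\ln n=O(k)$, while $m$ is exponential in $k$. Let $W(C)=n(|C|\ln b-H(\hat P_{n,C}))\ge0$. Then
$$\mathbb EW(C)=nG(C)+n\,\mathbb E\,\mathrm{KL}(\hat P_{n,C}\|P_C).$$
The last term lies in $[0,b^{|C|}]$, since relative entropy is at most the chi-square divergence.

As in [2], changing one observation changes $W(C)$ by at most $1+\ln n$. By McDiarmid's inequality, outside an event of probability at most $2^{k+1}e^{-m}$,
$$|W(C)-\mathbb EW(C)|\le Nm^{-10}\quad\text{for all }C. \tag{3.5}$$
By (2.4), outside an event of probability at most $\sum_{l\ge2}k^l(2n^{-1/16})^{b^l}=O(k^2n^{-1/8})$,
$$W(C)<\tfrac18b^{|C|}\ln n\quad\text{whenever $|C|\ge2$ and $P_C$ is uniform}. \tag{3.6}$$
For large $k$ the two exceptional probabilities add up to less than $m^{-2}$. It remains to show that (3.5) and (3.6) imply $\hat D_n=D_j$.

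*Only a key can win.* The BIC maximizes $\sum_{C\in D}\Gamma(C)$, where
$$\Gamma(C)=W(C)-\sum_{v\in C}W(\{v\})-\tfrac12\big(b^{|C|}-1-|C|(b-1)\big)\ln n .$$
Singletons have $\Gamma=0$. For $|C|\ge2$ the penalty term is at least $\frac18b^{|C|}\ln n$. By (3.5), $\sum_vW(\{v\})=O(kNm^{-10})$. As $nG_i$ has order $Nm^3$,
$$\Gamma(K_i)\ge nG_i-N-\tfrac12N\ln n>0. \tag{3.7}$$
Consider any $C$ that is not a key, with $|C|\ge2$.

(i) If $C$ contains no $E_i$, then $\Gamma(C)<0$ by (3.6).

(ii) If $C$ contains two of the $E_i$, then $b^{|C|}\ge Nb^{t-15h}\ge Nm^6$. Since $W(C)\le Nm^5k\ln b$, again $\Gamma(C)<0$.

(iii) If $C$ contains only $E_i$ and misses an address coordinate, then (3.4) and (3.5) give $\Gamma(C)\le nG_i-cnm^{-4}+N$. Here $nm^{-4}$ has order $Nm$, so $\Gamma(C)<\Gamma(K_i)$.

(iv) If $C$ contains only $E_i$ and strictly contains $K_i$, then $G(C)=G_i$ and $b^{|C|}\ge2N$. Hence $\Gamma(C)\le nG_i-N\ln n+O(N)<\Gamma(K_i)$.

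Only the block containing coordinate 1 can contain an $E_i$. Thus $\hat D_n=D_i$ for an index $i$ maximizing $\Gamma(K_i)$.

*Which key wins.* Put $T=n/N$, which has order $m^5$. The expected counts of the $N$ cells of the marginal on $K_i$ are $T(1+f_i)$. Summing Proposition 6.3 over these cells gives
$$\frac{\mathbb EW(K_i)}N=TG_i+\frac12+\frac{1+x_iq(\frac12)+y_iq(\frac14)}{12T}+O(m^{-10}).$$
Now $x_iq(\frac12)+y_iq(\frac14)=c_*x_i+\beta G_i$. Using (3.3) and (3.5), we find that, up to a term independent of $i$,
$$\frac{\Gamma(K_i)}N=\frac{c_*T}{12m^{10}}\Big[\frac{m^{10}}{T^2}x_i-\phi(x_i)\Big]+O(km^{-10}).$$
By the choice of $n_j$, we have $m^{10}/T^2=\phi'(x_j)+O(1/N)$. The bracket at $i=j$ therefore exceeds its value at any other $i$ by
$$\tfrac12m^2(x_i-x_j)^2+O(1/N)\ge\tfrac13m^{-4}.$$
After multiplication by the prefactor, this advantage has order at least $m^{-9}$, which dominates $km^{-10}$. Hence $\hat D_n=D_j$. A union bound over $j$ finishes the proof. $\square$

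**Corollary 3.6.** *Fix $b\ge2$ and let $k\to\infty$. Uniformly in $n_0\ge c_0(2|A|)^{16}$,*
$$\ln\mathrm{Rev}_k(n_0)=\pi\sqrt{\frac{2(b-1)}{3b}\,k}+O(\ln k),\qquad\text{whereas}\qquad\ln\mathrm{Rev}_k(1)=\Theta(k).$$

*Proof.* The first formula follows from Theorem 3.1 with $\rho=1/(2|A|)$, Proposition 6.1 and Theorem 3.3. For the second, Theorem 3.5 gives the lower bound. There is at most one confident answer at each size, so Theorem 3.1 gives $\mathrm{Rev}_k(1)\le c_0(2|A|)^{16}+V_k$. $\square$

### 3.4. Estimation with the Fewest Reversals

Almost all of these reversals can be avoided. We recover the structure from splits into two independent sets, as in [13] and [11]. We also update the answer only at spaced sample sizes, in the spirit of the progressive methods of [6].

Let $\eta(P,Q)=\|\sqrt P-\sqrt Q\|_2$ and $\eta_U(Q)=\eta(Q,Q_U\otimes Q_{U^c})$. For $n<8$, let $\tilde D_n$ consist of singletons. For $8^l\le n<8^{l+1}$ with $l\ge1$, put two coordinates in the same block of $\tilde D_n$ when
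$$\eta_U(\hat P_{8^l})>\tau_l:=36\sqrt{l|A|/8^l}$$
for every $U$ containing exactly one of them. This defines a partition, namely the common refinement of the splits that fail the inequality. The squared threshold has order $|A|\ln n/n$, as does the largest penalty in (2.1).

**Theorem 3.7.** *The estimator $\tilde D_n$ equals $\mathcal D(P)$ eventually almost surely, and makes at most $k-1$ reversals, under every law $P$ on $A$. Conversely, for every estimator consistent in probability on $\mathcal P_k$ and every $n_0$, some $P\in\mathcal P_k$ produces at least $k-1$ reversals from $n_0$ on.*

*Proof.* The distance $\eta$ does not increase under marginalization, so the triangle inequality gives $|\eta_U(Q)-\eta_U(P)|\le3\eta(Q,P)$. Also $\eta^2\le\mathrm{KL}$. By (2.4), the event
$$F_l=\big\{|\eta_U(\hat P_{8^l})-\eta_U(P)|\le\tau_l/4\text{ for all }U\big\}$$
fails with probability at most $2^{|A|}e^{-9l|A|/2}\le e^{-l}$. Strong consistency follows from the Borel–Cantelli lemma and $\tau_l\to0$.

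Suppose a confident answer at level $l$ joins two coordinates. This answer occurs on some sample in $F_l$, so $\eta_U(P)>3\tau_l/4$ for every $U$ separating them. For $l'>l$ we have $\tau_{l'}\le\tau_l/2$. The two coordinates are therefore joined on $F_{l'}$, and hence in any confident answer at level $l'$. Within a level the answer does not change. Each reversal thus reduces the number of blocks, and there are at most $k-1$.

The converse is the argument of [9, Proposition 2]. Let $P_1$ be uniform and $P_{j+1}=P_j+\theta_j\chi_{\{j,j+1\}}$, with $\theta_j>0$. Then $\mathcal D(P_j)$ consists of $\{1,\dots,j\}$ and singletons. Choose $n_1\ge n_0$ by consistency at $P_1$. Suppose that, under $P_j$, the estimator returns $\mathcal D(P_i)$ at size $n_i$ with probability greater than $0.99$ for each $i\le j$. Choose $\theta_j$ so small that these inequalities persist under $P_{j+1}$ and that $P_{j+1}>1/(2|A|)$. Consistency at $P_{j+1}$ then supplies $n_{j+1}>n_j$. The law $P_k$ has the required property. $\square$

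## 4. Application

We now carry Theorem 3.3 over to the two-stage strategy of [5], in which the parts of the state space $\mathcal S=A^M$ are estimated first. For disjoint groups of strings $J,J'$, with empirical transition laws $\hat P^J,\hat P^{J'}$, the statistic of [5, Definition 3.1] is
$$\Delta_n(J,J')=\frac{2\big[N_n(J)\,\mathrm{KL}(\hat P^J\|\hat P^{J\cup J'})+N_n(J')\,\mathrm{KL}(\hat P^{J'}\|\hat P^{J\cup J'})\big]}{(|A|-1)\ln n}.$$
We allow any first stage that starts from single strings and merges pairs of groups with $\Delta_n<1$ until no such pair remains. The second stage minimizes (2.1) on each estimated part.

**Corollary 4.1.** *Let $k$ and $D_1,\dots,D_m$ be as in Theorem 3.3. Fix an order $M\ge1$, a partition $\mathcal L$ of $\mathcal S$, a part $L\in\mathcal L$ and $\delta>0$. There are a Markov chain with positive transition probabilities and partition $\mathcal L$, and sizes $n_1<\dots<n_m$, such that the following has probability at least $1-\delta$: at every $n_j$, the first stage returns $\mathcal L$ and the second stage returns $D_j$ on $L$.*

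*Proof.* Give $L$ the law $P_\theta$ from the proof of Theorem 3.3, with $\theta^2=\ln\nu/(4\nu)$. Give the other parts fixed, distinct, positive and nonuniform laws. As $\nu\to\infty$, the transition probabilities converge to those of a positive chain with partition $\mathcal L$. Let $\mu$ be its stationary law on $\mathcal S$, and take $n_j=\lfloor2\nu/(\mu(L)\gamma_j)\rfloor$.

For large $\nu$ the chains satisfy a common Doeblin condition. So at $n=n_j$ we have $N_n(J)/n\to\mu(J)>0$ in probability for every nonempty $J$. Each transition count minus its compensator is a martingale with bounded increments. Hence, for $J$ inside a part, $\hat P^J$ is within $O_P(n^{-1/2})$ of the law of that part.

The numerator of $\Delta_n$ is therefore $O_P(1)$ for two groups inside one part, and of order $n$ for groups inside different parts. There are finitely many pairs of groups, so the first stage returns $\mathcal L$ with probability tending to one. Finally, $\hat P^L=P_\theta+o_P(\theta)$ and $\ln n_j/(2N_{n_j}(L))=(\gamma_j+o_P(1))\theta^2$. Lemma 3.2 applies. $\square$

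## 5. Conclusion

The consistency theorems of [5] cannot be strengthened to convergence by successive mergers, or even to a number of reversals polynomial in $k$. For a single part with law in $\mathcal P_k$, the worst case is $\exp(\kappa\sqrt k+O(\ln k))$ in large samples and $\exp(\Theta(k))$ overall, against an attainable minimum of $k-1$. These are worst-case statements: the laws involved have weak, finely balanced dependences, and the reversals are packed into one doubling of the sample size. We have not determined the constant in the exponent $\Theta(k)$, nor the exact power of $|A|$ at which one regime gives way to the other.

## 6. Appendix

**Proposition 6.1.** *The number of distinct values of $d(D)$ satisfies $V_k\le\exp(\kappa\sqrt k+O(\ln k))$.*

*Proof.* We have $d(D)=\sum_{C\in D}b^{|C|}-|D|$, and $|D|$ takes $k$ values. In the list of block sizes, repeatedly replace $b$ copies of a size $c$ by one copy of $c+1$. This preserves $\sum b^c$. It does not increase the sum of the sizes, because $c+1\le bc$. The process ends with a partition counted by $p_b(s)$ for some $s\le k$. Hence $V_k\le k\sum_{s\le k}p_b(s)$, and (2.3) applies. $\square$

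The next statement is the Gilbert–Varshamov construction.

**Proposition 6.2.** *Let $t\ge1$ be an integer and $m\le e^{t/2}$. There are sets $E_1,\dots,E_m\subseteq\{1,\dots,8t+3\}$ of size $4t+2$ with $|E_i\setminus E_j|\ge t$ for $i\neq j$. All contain 1, and $E_j$ contains 2 exactly when $j$ is odd.*

*Proof.* By Hoeffding's inequality, a Hamming ball of radius $t$ covers at most a fraction $e^{-t/2}$ of $\{0,1\}^{4t}$. A greedy choice thus gives $m$ words at mutual distance greater than $t$. Divide $\{4,\dots,8t+3\}$ into $4t$ pairs, and let the $j$th word select one element from each pair. Add $\{1,2\}$ if $j$ is odd and $\{1,3\}$ if $j$ is even. $\square$

The last statement is the classical expansion of the entropy bias [8], with the uniform error term that we need.

**Proposition 6.3.** *If $Y$ is binomial with parameters $n,p$ and $\mu=np\ge1$, then, with an absolute implied constant,*
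$$\mathbb E\big[Y\ln(Y/\mu)\big]=\frac12+\frac1{12\mu}+O(p+\mu^{-2}).$$

*Proof.* Uniformly for $x\ge-1$,
$$(1+x)\ln(1+x)=x+\frac{x^2}2-\frac{x^3}6+\frac{x^4}{12}-\frac{x^5}{20}+O(x^6).$$
The central moments of $Y$ of orders 2 and 3 are $\mu(1+O(p))$. That of order 4 is $3\mu^2(1+O(p))+O(\mu)$, and those of orders 5 and 6 are $O(\mu^2)$ and $O(\mu^3)$. Substitute $x=(Y-\mu)/\mu$, take expectations and multiply by $\mu$. The result is $\frac12-\frac1{6\mu}+\frac1{4\mu}+O(p+\mu^{-2})$. $\square$
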